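# The Arbitrage Price of Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Shi (2024) measure model uncertainty by the entropy of a posterior over factor models, scaled to $[0,1]$, and find that it earns a negative risk premium. We ask what a claim to this entropy must cost in the absence of arbitrage. When factor returns are continuous with constant covariance, the claim can be replicated by trading the factors. Its price one estimation window ahead then depends on neither preferences nor expected returns. For the 5,184 models of Huang and Shi, we prove that this price exceeds 0.85 for every nonsingular covariance matrix, against a reported average payoff of 0.70. For all $2^p$ models on $p$ factors, the lowest possible price is $1-(\kappa^*+o(1))/(p\log 2)$, with an explicit $\kappa^*<1$. If expected returns are also constant, the one-window premium is at most $o(1/p)$, uniformly over means and covariances. For weak signals satisfying two nondegeneracy conditions, the premium at each horizon is strictly negative when $p$ is large. A negative premium therefore requires no aversion to model uncertainty.

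**Keywords:** Model Uncertainty, Risk Premium, Replication, Mixture of g-Priors, Posterior Entropy

**JEL Classification Codes:** C11, G12, G13

## 1 Introduction

A negative risk premium on an uncertainty index is usually read as the cost of insurance against uncertainty. Huang and Shi (2024) report such a premium for an index of uncertainty about asset pricing models. Their index is the entropy of posterior model probabilities, computed from the previous three years of factor returns. Since the factors are traded, the index is also the payoff of a derivative written on them. This raises three questions. What is the arbitrage price of that derivative? How far can the correlations among factors move the price? Would the premium be negative even if no investor cared about model uncertainty?

Our starting point is that every factor has zero expected excess return under a risk-neutral measure. A claim to next window's entropy is therefore priced as though no factor were useful. With continuous returns and constant covariance, its price is exactly the expected entropy under the null model, and the claim is redundant. Expected returns may vary arbitrarily over time, and priced factors may be omitted. With stochastic covariance that is independent of return shocks under the pricing measure, the price is an average of such null expectations.

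The main work is to evaluate this price. Exponentially many dependent Bayes factors compete, and noise could conceivably concentrate the posterior on a few of them. We prove a closed-form lower bound that holds for every nonsingular covariance matrix. For the model space of Huang and Shi it exceeds 0.85, while their index averages 0.70. In the economies just described, any mean below 0.85 forces a negative one-window premium.

We then let the number of factors $p$ grow, with all $2^p$ models under consideration. Under the null, the posterior entropy falls short of its maximum by a stochastically bounded amount. The limit law of the shortfall depends on the covariance matrix through a single number. This gives the sharp lower bound on the price, which uncorrelated factors attain asymptotically.

Finally, we sign the premium in economies with constant means and covariances, where investors may know the true model. The one-window premium is at most $o(1/p)$, uniformly over all such economies. Suppose that the squared Sharpe ratio over the window is $O(\sqrt p)$, and that neither the signal nor the differences among models vanish. Then the premium at each horizon is strictly negative for large $p$, and it does not vanish per unit of standard deviation.

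**Literature.** The measure is due to Huang and Shi (2024), who estimate its premium by the method of Giglio and Xiu (2021) but do not derive its price. Our replication step is the standard argument of Black and Scholes (1973). Its closest applications are to claims on hindsight performance. Ordentlich and Cover (1998) and Garivaltis (2019) price the best rebalancing rule in hindsight. Carr, Lee, and Lorig (2021) price a claim on a realized Sharpe ratio, and we borrow their independence assumption. Those payoffs involve one optimized portfolio or one asset, whereas ours involves all subsets of the factors jointly.

The prior comes from Liang, Paulo, Molina, Clyde, and Berger (2008), who show that it is inconsistent under the null. Work with a growing number of predictors, such as Moreno, Girón, and Casella (2015) and Rossell (2022), asks when the posterior concentrates. We know of no earlier limit law for its entropy that covers arbitrary designs. Our mechanism also differs from the spurious inference studied by Gospodinov, Kan, and Robotti (2017), since the premium here is real and exists in population.

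## 2 Pricing Model Uncertainty

### 2.1 The measure

Let $F_t\in\mathbb R^p$ be the cumulative excess returns of $p$ factors. Time is in months, and all payoffs are in units of the money market account. The estimation window has length $n$. Let $A$ be the covariance matrix of returns over the window, so that $A=n\Sigma$ when the monthly covariance is a constant $\Sigma$. All covariance matrices are positive definite. Define

$$z=A^{-1/2}(F_t-F_{t-n}).$$

A model $\gamma\in\{0,1\}^p$ includes $k_\gamma$ factors. Let $P_\gamma$ be the orthogonal projection onto the span of the columns of $A^{1/2}$ that $\gamma$ selects. Then $x_\gamma=|P_\gamma z|^2$ is the sample size times the model's maximal squared in-sample Sharpe ratio. The Bayes factor of Huang and Shi (2024, Proposition 3) is $B_\gamma=B(k_\gamma,x_\gamma)$, where

$$B(k,x)=\int_0^1(1-u)^{k/2}e^{ux/2}\,du \tag{1}$$

and $u=g/(1+g)$ is the shrinkage weight of the g-prior.

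Let $\Gamma$ be a set of $N\ge2$ models with equal prior probabilities, and write $\langle\cdot\rangle$ for the average over $\Gamma$. The posterior probabilities are $q_\gamma=B_\gamma/(N\langle B\rangle)$. Model uncertainty is their normalized entropy:

$$\mathcal E=1-\frac{D}{\log N},\qquad D=\sum_{\gamma\in\Gamma}q_\gamma\log(Nq_\gamma). \tag{2}$$

We write $\mathcal E_t$ for its value at date $t$, and $\mathcal E(z,A)$ for the function itself. Rescaling $A$ leaves the projections unchanged. Our central object is

$$U_\Sigma(\theta)=\mathbb E\,[\mathcal E(\theta+\varepsilon,\Sigma)],\qquad\varepsilon\sim\mathcal N(0,I_p). \tag{3}$$

### 2.2 Replication

Call $\mathbb Q$ risk-neutral if it is equivalent to the physical measure on finite horizons and makes $F$ a local martingale. All proofs are in the Appendix.

**Proposition 1.** *(The price of model uncertainty)*

1. *Let $dF_t=\mu_t\,dt+\Sigma^{1/2}dW_t$, where $\mu_t$ is any progressively measurable drift with locally integrable paths. Starting from wealth $U_\Sigma(0)$ at date $t$, a self-financing strategy in the factors delivers $\mathcal E_{t+n}$. The strategy does not involve $\mu$, and its value stays in $[0,1]$. For every risk-neutral $\mathbb Q$,*
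$$\mathbb E^{\mathbb Q}_t[\mathcal E_{t+n}]=U_\Sigma(0).$$

2. *Let $dF_s=\sigma_s\,dW_s^{\mathbb Q}$, and compute the measure with $A=\int_t^{t+n}\sigma_s\sigma_s^\top ds$. Suppose that under $\mathbb Q$, given date-$t$ information, the path of $\sigma$ is independent of the future increments of $W^{\mathbb Q}$. Then $\mathbb E_t^{\mathbb Q}[\mathcal E_{t+n}]=\mathbb E_t^{\mathbb Q}[U_A(0)]$.*

3. *Compute the measure from the sample mean and sample covariance of $T$ discrete returns. Suppose that under $\mathbb Q$ these are stationary and ergodic martingale differences with covariance $\Sigma_{\mathbb Q}$. Then $\mathbb E^{\mathbb Q}[\mathcal E]\to U_{\Sigma_{\mathbb Q}}(0)$ as $T\to\infty$ with $p$ fixed.*

Part 1 does not require the factors to price any other asset. Part 2 allows covariance risk to be priced. Part 3 allows jumps, leverage effects and an estimated covariance matrix, but holds only in the limit.

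### 2.3 A lower bound on the price

In each case the price is an average of values $U_A(0)$, or converges to one such value. A bound that is uniform in the covariance matrix therefore applies to all three.

**Proposition 2.** *(A covariance-free bound) Let $\bar k=\langle k_\gamma\rangle$. For every $\Gamma$ and every $\Sigma$, we have $U_\Sigma(0)\ge1-C_\Gamma/\log N$, where*

$$C_\Gamma=p\Big(\frac12-\log\frac32\Big)+2\log\Big\langle\Big(1+\frac{k_\gamma}{6}\Big)^{-3/2}\Big\rangle-3\log B(\bar k,\bar k).$$

*Suppose that $p=14$, with six unrestricted factors and four pairs from each of which a model includes at most one. Then $N=5{,}184$ and $U_\Sigma(0)>0.85$.*

The second statement describes the model space that Huang and Shi use for US equities. Under part 1 or part 2 of Proposition 1, the expected profit from buying the claim satisfies

$$\mathbb E\big[\mathcal E_{t+n}-\mathbb E^{\mathbb Q}_t[\mathcal E_{t+n}]\big]<\mathbb E[\mathcal E_{t+n}]-0.85. \tag{4}$$

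At their reported mean of 0.70, the right-hand side is $-0.15$. The sign follows from the level of the index, with no information about how it moves in recessions.

## 3 The Risk Premium of Model Uncertainty Shocks

From now on, $dF_t=\mu\,dt+\Sigma^{1/2}dW_t$ with $\mu$ constant. Then $z\sim\mathcal N(\theta,I_p)$, where $\theta=\sqrt n\,\Sigma^{-1/2}\mu$, and $|\theta|^2$ is the maximal squared Sharpe ratio over one window.

We consider two premia at dates $t>n$. The first is the expected profit on the claim at a horizon $h\in(0,n]$:

$$\Pi_h=\mathbb E\big[\mathcal E_{t+h}-\mathbb E_t^{\mathbb Q}[\mathcal E_{t+h}]\big].$$

The second is the linear premium of the AR(1) shock $e_t=\mathcal E_t-\phi_0-\phi_1\mathcal E_{t-1}$:

$$\lambda(\theta)=-\operatorname{cov}(m_t,e_t).$$

Here $m_t$ is any unit-mean stochastic discount factor (SDF) that prices the factors and is linear in month-$t$ returns. These returns, together with the factors, are jointly normal and independent across months. The three-pass estimator used by Huang and Shi targets this premium when its latent factors deliver such an SDF.

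**Proposition 3.** *(The term structure of premia) With constant $\mu$ and $\Sigma$,*

$$\Pi_h=U_\Sigma(\theta)-U_\Sigma\big((1-h/n)\theta\big),\qquad\lambda(\theta)=\frac1n\,\theta^\top\nabla U_\Sigma(\theta). \tag{5}$$

*Consequently, $\Pi_h=n\int_{1-h/n}^1\lambda(s\theta)\,ds/s$. If $\Gamma=\{0,1\}^p$ and $\theta\neq0$, then*

$$\lim_{R\to\infty}\ n\int_0^R\lambda(s\theta)\,\frac{ds}{s}=-U_\Sigma(0). \tag{6}$$

The linear premium measures how expected entropy responds when all Sharpe ratios are scaled up. Equation (6) says that model selection consistency forces its integral to be negative along every ray of expected returns. With $n=36$, the one-month premium $\Pi_1$ is a positive multiple of an average of $\lambda$ over Sharpe ratios within 3% of the true ones.

**Remark.** Since $U_\Sigma(-\theta)=U_\Sigma(\theta)$, reversing the sign of every factor premium changes neither $\Pi_h$ nor $\lambda$.

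Huang and Shi report a standardized monthly premium of $-0.066$, a standard deviation of 0.21 for the index, and an autocorrelation of 0.986. These figures imply $n\lambda\approx-0.08$. By (5), a premium of that size arises if raising all Sharpe ratios by 10% lowers average model uncertainty by about 0.008. This calculation indicates a magnitude and is not a test.

## 4 Many Factors

Throughout this section, $\Gamma=\{0,1\}^p$ and $p\to\infty$ with $n$ fixed. Both $\Sigma$ and $\theta$ depend on $p$, and the condition number of $\Sigma$ may grow at any rate.

### 4.1 A limit law for the entropy

Two summaries of the economy matter. The first is

$$a(\Sigma)=1-\frac2p\operatorname{tr}\big(\bar P^2\big),\qquad\bar P=\langle P_\gamma\rangle.$$

It equals $1/p$ times the mean squared Frobenius distance between the projections of two random models. Since $\operatorname{tr}\bar P=p/2$ and $0\preceq\bar P\preceq I$, we have $0\le a(\Sigma)\le1/2$. Uncorrelated factors give $a(\Sigma)=1/2$.

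The second is the distribution $\nu_p$, across models, of the scaled squared Sharpe ratio

$$y_\gamma=|P_\gamma\theta|^2/\sqrt p.$$

For a positive integrable random variable $X$, put $\tilde X=X/\mathbb E[X]$ and $\mathcal K[X]=\mathbb E[\tilde X\log\tilde X]$. Thus $D=\mathcal K[B_\gamma]$ when $\gamma$ is uniform and $z$ is fixed. Let $\eta_0,\eta_1\sim\mathcal N(0,1)$ and $y\sim\nu$ be independent, and define

$$\psi(\xi)=\int_0^\infty e^{w\xi-w^2/2}\,dw,\qquad X=\psi\big(\sqrt{1-a}\,\eta_0+\sqrt a\,\eta_1+y\big). \tag{7}$$

Write $\mathcal K[X\mid\eta_0]$ for the functional computed with $\eta_0$ held fixed, and $\kappa(a,\nu)$ for its expectation.

**Proposition 4.** *(Limit law) Suppose that $|\theta|^2=O(\sqrt p)$, $a(\Sigma)\to a$, and $\nu_p\to\nu$ weakly. Then $D=(1-\mathcal E)\,p\log2$ is bounded in $L^2$ and converges in distribution to $\mathcal K[X\mid\eta_0]$. In particular,*

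$$U_\Sigma(\theta)=1-\frac{\kappa(a,\nu)+o(1)}{p\log2}.$$

Given the first assumption, the other two always hold along a subsequence. The proposition therefore describes every possible limit at this signal strength. Setting $\theta=0$ gives the price.

**Proposition 5.** *(The sharp price bound) The function $a\mapsto\kappa(a,\delta_0)$ is nondecreasing. With $\kappa^*=\kappa(1/2,\delta_0)$, we have $0<\kappa^*<1$ and*

$$\inf_\Sigma U_\Sigma(0)=1-\frac{\kappa^*+o(1)}{p\log2}.$$

*Uncorrelated factors attain this expansion.*

A rough numerical evaluation, which no proof uses, gives $\kappa^*\approx0.54$. For large $p$, noise removes on average less than one of the $p\log2$ nats of prior entropy, whatever the correlations.

### 4.2 The sign of the premium

The sign is not obvious. Entropy is not monotone in the signal sample by sample, because a stronger signal can turn a rejected factor into a doubtful one.

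**Proposition 6.** *(The sign of the premium)*

1. *Under the assumptions of Proposition 4, let $a>0$ and $\nu\ne\delta_0$. For each fixed $h\in(0,n]$, the sequence $p\,\Pi_h$ has a strictly negative limit, and $\limsup_p\Pi_h/\operatorname{sd}(\mathcal E_t)<0$.*

2. *With no restriction on the constant parameters $\Sigma$ and $\theta$,*
$$\limsup_{p\to\infty}\ p\,\sup_{\Sigma,\theta}\Pi_n\le0.$$

Part 1 covers, for example, uncorrelated factors with equal Sharpe ratios and $|\theta|^2/\sqrt p\to c>0$. There $a=1/2$ and $\nu=\delta_{c/2}$. Because $\operatorname{sd}(e_t)\le\operatorname{sd}(\mathcal E_t)$, the premium also stays away from zero when it is standardized by the AR(1) shock.

Part 2 shows that, up to $o(1/p)$, no constant vector of expected returns produces more expected model uncertainty than the zero vector. This error is of smaller order than the gap $\kappa^*/(p\log2)$ in Proposition 5.

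Two limits on these results should be noted. We do not claim that the premium is negative for every $\theta$ at fixed $p$, or at short horizons when the signal is large. Also, Proposition 6 signs $\Pi_h$, and hence the local averages of $\lambda$ in Proposition 3, rather than $\lambda$ at a single point.

## 5 Conclusions

An index computed from traded returns inherits a price from those returns. With continuous returns and constant covariance, the one-window price of posterior model entropy is its expected value when no factor earns a premium. That value exceeds 0.85 for the model space of Huang and Shi. With all subsets of many factors, it approaches one at a worst-case rate that we determine exactly.

These results leave open whether investors dislike model uncertainty, and such a dislike may shape the factor premia themselves. They show that the sign of the index's premium cannot settle the matter. A test should compare the estimated premium with the one implied by the factor returns, as in (5), rather than with zero.

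## Appendix: Proofs

We use two facts repeatedly. First, $\log B(k,x)$ is jointly convex, by Hölder's inequality in (1). Second, Jensen's inequality under $q$ gives

$$0\le D\le2\log\sum_\gamma q_\gamma(Nq_\gamma)^{1/2}=2\log\langle B^{3/2}\rangle-3\log\langle B\rangle. \tag{A.1}$$

Write $L_\gamma(u)=(1-u)^{k_\gamma/2}e^{ux_\gamma/2}$. We drop the subscript on $k_\gamma$ when no confusion can arise.

### A.1 Proof of Proposition 1

For part 1, let $G(x)=\mathcal E((n\Sigma)^{-1/2}x,\Sigma)$. This function is smooth, takes values in $[0,1]$, and has derivatives of polynomial growth. Define

$$J(s,x)=\mathbb E\big[G\big(x+\sqrt{n-s}\,\Sigma^{1/2}\varepsilon\big)\big].$$

Then $\partial_sJ+\frac12\operatorname{tr}(\Sigma\nabla^2J)=0$, with $J(n,\cdot)=G$ and $J(0,0)=U_\Sigma(0)$. For $0\le r\le n$, Itô's formula gives

$$J(r,F_{t+r}-F_t)=U_\Sigma(0)+\int_0^r\nabla J(s,F_{t+s}-F_t)^\top dF_{t+s}.$$

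The left-hand side is the value of the required strategy. Under $\mathbb Q$ it is a bounded local martingale, and hence a martingale.

For part 2, condition on date-$t$ information and on the path of $\sigma$. Then $F_{t+n}-F_t\sim\mathcal N(0,A)$, so $z$ is standard normal.

For part 3, let $\bar f$ and $\hat\Sigma$ be the sample mean and covariance. By the central limit theorem for stationary ergodic martingale differences (Billingsley, 1961), $\sqrt T\bar f$ converges in distribution to $\mathcal N(0,\Sigma_{\mathbb Q})$. By the ergodic theorem, $\hat\Sigma\to\Sigma_{\mathbb Q}$. The measure is a bounded function of $(\sqrt T\bar f,\hat\Sigma)$, continuous where $\hat\Sigma$ is positive definite, so its mean converges. □

### A.2 Proof of Proposition 2

Let $z\sim\mathcal N(0,I_p)$. Then $x_\gamma$ and $|z|^2-x_\gamma$ are independent chi-squared variables with $k$ and $p-k$ degrees of freedom. Hence

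$$\mathbb E\big[L_\gamma(u)^{3/2}e^{-|z|^2/4}\big]=(1-u)^{3k/4}\big(\tfrac32(1-u)\big)^{-k/2}\big(\tfrac32\big)^{-(p-k)/2}=\big(\tfrac32\big)^{-p/2}(1-u)^{k/4}.$$

Minkowski's integral inequality gives

$$\mathbb E\big[B_\gamma^{3/2}e^{-|z|^2/4}\big]\le\big(\tfrac32\big)^{-p/2}\Big(\int_0^1(1-u)^{k/6}du\Big)^{3/2}=\big(\tfrac32\big)^{-p/2}\Big(1+\frac k6\Big)^{-3/2}.$$

By Jensen's inequality,

$$\mathbb E\log\langle B^{3/2}\rangle=\frac p4+\mathbb E\log\big\langle B^{3/2}e^{-|z|^2/4}\big\rangle\le\frac p4-\frac p2\log\frac32+\log\big\langle(1+k/6)^{-3/2}\big\rangle.$$

Since $\mathbb E[x_\gamma]=k_\gamma$, convexity gives $\mathbb E\log\langle B\rangle\ge\mathbb E\langle\log B\rangle\ge\log B(\bar k,\bar k)$. Substituting both bounds into (A.1) yields $\mathbb E[D]\le C_\Gamma$.

For the stated model space, the numbers of models of sizes $0,\dots,10$ are the coefficients of $(1+x)^6(1+2x)^4$:

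$$1,\ 14,\ 87,\ 316,\ 743,\ 1182,\ 1289,\ 952,\ 456,\ 128,\ 16.$$

Thus $\bar k=17/3$ and $\langle(1+k/6)^{-3/2}\rangle<0.3821$. Expanding the exponential in (1) gives

$$B(k,x)=\sum_{j\ge0}\frac{(x/2)^j}{(k/2+1)\cdots(k/2+j+1)}.$$

The first seven terms show that $B(\bar k,\bar k)>0.5346$. Therefore

$$C_\Gamma<1.3235-1.9241+1.8788<1.28.$$

Since $\log5184>8.55$, we obtain $C_\Gamma/\log N<0.15$. □

### A.3 Proof of Proposition 3

Under $\mathbb Q$, Lévy's theorem makes $F_{t+h}-F_t$ an $\mathcal N(0,h\Sigma)$ vector independent of date-$t$ information. Under the physical measure, the rest of the window return is $\mathcal N((n-h)\mu,(n-h)\Sigma)$. Thus $\mathbb E[\mathbb E_t^{\mathbb Q}[\mathcal E_{t+h}]]=U_\Sigma((1-h/n)\theta)$, which gives $\Pi_h$.

The SDF $m_t$ is independent of $\mathcal E_{t-1}$. Since it prices the factors, $\operatorname{cov}(F_t-F_{t-1},m_t)=-\mu$, and so $\operatorname{cov}(z,m_t)=-\theta/n$. Gaussian integration by parts (Stein's lemma) gives

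$$\lambda(\theta)=-\operatorname{cov}(\mathcal E_t,m_t)=\frac1n\,\theta^\top\mathbb E[\nabla_z\mathcal E]=\frac1n\,\theta^\top\nabla U_\Sigma(\theta).$$

Hence $n\lambda(s\theta)/s=\frac{d}{ds}U_\Sigma(s\theta)$, and the integral formula for $\Pi_h$ follows.

For (6), we need $U_\Sigma(s\theta)\to0$ as $s\to\infty$. This is the consistency result of Huang and Shi (2024, Proposition 5), which we verify for known $\Sigma$. Let $\gamma_0$ be the support of $\Sigma^{-1}\mu$, so that $P_\gamma\theta=\theta$ exactly when $\gamma\supseteq\gamma_0$. As $x\to\infty$, $B(k,x)$ is asymptotic to a positive constant times $e^{x/2}x^{-k/2-1}$.

If $\gamma\not\supseteq\gamma_0$, then $(x_{\gamma_0}-x_\gamma)/s^2$ has a positive limit and $B_\gamma\le e^{x_\gamma/2}$. If $\gamma\supsetneq\gamma_0$, then $x_\gamma-x_{\gamma_0}=|(P_\gamma-P_{\gamma_0})\varepsilon|^2$ does not depend on $s$, while $k_\gamma>k_{\gamma_0}$. In both cases $B_\gamma/B_{\gamma_0}\to0$. Bounded convergence completes the proof. □

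### A.4 Proof of Proposition 4

Put $\xi_\gamma=(x_\gamma-k_\gamma)/\sqrt p$ and $b_\gamma=\frac{\sqrt p}2B_\gamma$. Both $D$ and (A.1) are unchanged when $b$ replaces $B$. Substituting $u=2w/\sqrt p$ in (1) gives $b_\gamma=b(k_\gamma,\xi_\gamma)$, where

$$b(k,\xi)=\int_0^{\sqrt p/2}\exp\Big\{w\xi+\frac k2\Big[\log\Big(1-\frac{2w}{\sqrt p}\Big)+\frac{2w}{\sqrt p}\Big]\Big\}\,dw. \tag{A.2}$$

The integrand is at most $\exp(w\xi-kw^2/p)$. By dominated convergence,

$$b(k,\xi)\to\psi(\xi)\quad\text{locally uniformly in }\xi,\ \text{whenever }k/p\to1/2. \tag{A.3}$$

Let $\gamma$ and $\gamma'$ be independent and uniform. Flipping one of their $2p$ coordinates adds or removes a rank-one projection, which changes $\operatorname{tr}(P_\gamma P_{\gamma'})$ by at most one. The definition of $a(\Sigma)$ and the Efron–Stein inequality give, for every $\Sigma$,

$$\mathbb E\operatorname{tr}(P_\gamma P_{\gamma'})=\frac p2\big(1-a(\Sigma)\big),\qquad\operatorname{var}\operatorname{tr}(P_\gamma P_{\gamma'})\le\frac p2. \tag{A.4}$$

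We need two lemmas. The first studies a random empirical distribution through independent draws from it, in the manner of Diaconis and Freedman (1984). It requires no bound on $|\theta|$.

**Lemma A.1.** *Suppose that $a(\Sigma)\to a$ and that $\nu_p$ converges weakly to a probability measure $\nu$ on $[0,\infty)$. For bounded continuous $f_1$ and $f_2$, the pair $(\langle f_1(b)\rangle,\langle f_2(b)\rangle)$ converges in distribution to $(\mathbb E[f_1(X)\mid\eta_0],\mathbb E[f_2(X)\mid\eta_0])$.*

*Proof.* Draw $\gamma^1,\dots,\gamma^m$ independently and uniformly, independently of $\varepsilon$, and index their attributes by $j$. Then

$$\xi_j=\xi_j^0+y_j+\frac{2\theta^\top P_j\varepsilon}{\sqrt p},\qquad\xi_j^0=\frac{\varepsilon^\top P_j\varepsilon-k_j}{\sqrt p}.$$

The cross term has conditional variance $4y_j/\sqrt p$, so it vanishes in probability.

Fix real numbers $s_1,\dots,s_m$ and let $S=p^{-1/2}\sum_js_jP_j$. Then $\sum_js_j\xi_j^0=\varepsilon^\top S\varepsilon-\operatorname{tr}S$. The eigenvalues $d_l$ of $S$ are uniformly $O(p^{-1/2})$. Conditional on the models, the logarithm of the characteristic function of $(\xi_j^0)$ at $(s_j)$ is

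$$\sum_{l=1}^p\Big[-\frac12\log(1-2\mathrm id_l)-\mathrm id_l\Big]=-\operatorname{tr}(S^2)+O(p^{-1/2}).$$

By (A.4) and $k_j/p\to1/2$,

$$\operatorname{tr}(S^2)\to\frac a2\sum_js_j^2+\frac{1-a}2\Big(\sum_js_j\Big)^2\quad\text{in probability.}$$

This limit is not random. Hence $(\xi_j^0)$ converges to $(\sqrt{1-a}\,\eta_0+\sqrt a\,\eta_j)$, with independent standard normal $\eta_0,\dots,\eta_m$, and is asymptotically independent of $(y_j)$. By (A.3), $(b_1,\dots,b_m)$ converges to $m$ copies of $X$ that are independent given $\eta_0$.

Each mixed moment of $\langle f_1(b)\rangle$ and $\langle f_2(b)\rangle$ is the expectation of a bounded continuous function of such a sample. These moments therefore converge. The variables are bounded, so convergence in distribution follows. □

**Lemma A.2.** *Let $|\theta|^2\le c_0\sqrt p$, and define $\tau=(|z|^2-p)/\sqrt p$ and $Y=e^{-2\tau^2}\langle b^{3/2}\rangle$. Then $\mathbb E[Y]$ is bounded by a constant that depends only on $c_0$.*

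*Proof.* Fix $u\in(0,1)$ and set $v=3u/4$. Completing the square gives

$$e^{-2\tau^2}\le\exp\{-v(|z|^2-p)/2+v^2p/32\}.$$

The variables $x_\gamma$ and $|z|^2-x_\gamma$ are independent and noncentral chi-squared. Since $1-v\ge1/4$,

$$\mathbb E\,e^{vx_\gamma/2}\le(1-v)^{-k/2}e^{2v|\theta|^2},\qquad\mathbb E\,e^{-v(|z|^2-x_\gamma)/2}\le(1+v)^{-(p-k)/2}.$$

As $L_\gamma(u)^{3/2}=(1-u)^{3k/4}e^{vx_\gamma}$, it follows that

$$\mathbb E\big[e^{-2\tau^2}L_\gamma(u)^{3/2}\big]\le\exp\Big\{k\alpha+(p-k)\beta+\frac{9pu^2}{512}+\frac32c_0u\sqrt p\Big\},$$

where

$$\alpha=\frac34\log(1-u)-\frac12\log(1-v)+\frac v2=-\sum_{j\ge2}\frac{u^j}{j}\Big[\frac34-\frac12\Big(\frac34\Big)^j\Big]\le-\frac{15u^2}{64},$$

$$\beta=\frac{v-\log(1+v)}2\le\frac{9u^2}{64}.$$

Now average over $k\sim\text{Binomial}(p,1/2)$. Using $\cosh x\le e^{x^2/2}$ and $u\le1$,

$$\big\langle e^{k\alpha+(p-k)\beta}\big\rangle\le\big[e^{-3u^2/64}\cosh(3u^2/16)\big]^p\le e^{-15pu^2/512}.$$

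With $u=2w/\sqrt p$, we obtain $\mathbb E[e^{-2\tau^2}\langle L(u)^{3/2}\rangle]\le\exp(-3w^2/64+3c_0w)$. Minkowski's integral inequality, applied jointly over $(z,\gamma)$, gives

$$(\mathbb E[Y])^{2/3}\le\int_0^\infty e^{-w^2/32+2c_0w}\,dw<\infty.\qquad\square$$

We now prove the proposition. For $M\ge1$, write $b_M=\min(b,M)$. Then

$$0\le b-b_M\le M^{-1/2}b^{3/2},\qquad0\le b\log b-b_M\log b_M\le4M^{-1/4}b^{3/2}.$$

The variable $\tau$ has bounded fourth moment, so Lemma A.2 shows that $\langle b^{3/2}\rangle=Ye^{2\tau^2}$ is bounded in probability. The limit satisfies $\mathbb E[X^{3/2}\mid\eta_0]<\infty$, because $\psi(\xi)\le\sqrt{2\pi}\,e^{\xi^2/2}$, $a\le1/2$, and $y\le c_0$.

Apply Lemma A.1 to $b_M$ and $b_M\log b_M$, and then let $M\to\infty$. The pair $(\langle b\rangle,\langle b\log b\rangle)$ converges in distribution to $(\mathbb E[X\mid\eta_0],\mathbb E[X\log X\mid\eta_0])$. Therefore $D=\langle b\log b\rangle/\langle b\rangle-\log\langle b\rangle$ converges to $\mathcal K[X\mid\eta_0]$.

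For the $L^2$ bound, let $\bar\xi=\langle\xi\rangle$. Convexity gives $\log\langle b\rangle\ge\log b(p/2,\bar\xi)$. Restrict (A.2) to $w\le1/4$, and use $\log(1-u)+u\ge-u^2$ for $u\le1/2$. This yields $-\log\langle b\rangle\le2+|\bar\xi|/4$. By (A.1),

$$0\le D\le2\log^+Y+4\tau^2+6+|\bar\xi|.$$

Each term on the right is bounded in $L^2$. Hence $D$ is uniformly integrable, and $\mathbb E[D]\to\kappa(a,\nu)$. □

### A.5 Proof of Proposition 5

Let $\nu=\delta_0$ and $\rho=\sqrt{a/(1-a)}\in[0,1]$. Substituting $v=\sqrt{1-a}\,w$ in (7) gives

$$X=\frac1{\sqrt{1-a}}\int_0^\infty e^{v\eta_0-v^2/2}\,e^{\rho v\eta_1-\rho^2v^2/2}\,dv.$$

Given $\eta_0$, let $V$ be an $\mathcal N(\eta_0,1)$ variable conditioned to be positive, and let $\eta$ be an independent standard normal. The display shows that $\mathcal K[X\mid\eta_0]$ is the Kullback–Leibler divergence of the law of $\rho V+\eta$ from $\mathcal N(0,1)$.

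For $r\in[0,1]$, consider the Markov kernel that sends $x$ to $\mathcal N(rx,1-r^2)$. It preserves $\mathcal N(0,1)$ and replaces $\rho$ by $r\rho$. By the data processing inequality, the divergence is nondecreasing in $\rho$, and hence in $a$.

Take $a=1/2$. The divergence is positive, because $X$ is not constant in $\eta_1$. By convexity it is at most $\frac12\mathbb E[V^2\mid\eta_0]$. Since $\psi'(\xi)=1+\xi\psi(\xi)$,

$$\mathbb E[V^2\mid\eta_0]=\frac{\psi''(\eta_0)}{\psi(\eta_0)}=1+\eta_0^2+\frac{\eta_0}{\psi(\eta_0)}.$$

The last term has negative mean, because $\psi$ is strictly increasing. Thus $0<\kappa^*<1$.

Every sequence of covariance matrices has a subsequence along which $a(\Sigma)$ converges. At $\theta=0$, Proposition 4 therefore gives $\limsup_p\sup_\Sigma\mathbb E[D]\le\kappa^*$. For diagonal $\Sigma$, we have $\bar P=I/2$ and $\mathbb E[D]\to\kappa^*$. □

### A.6 Proof of Proposition 6

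We use two published inequalities.

- **FKG** (Karlin and Rinott, 1980). Suppose that a probability measure has a log-supermodular density with respect to a product measure on a product of real intervals. Then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance. In one dimension the condition on the density is vacuous.
- **Carbery and Wright (2001).** Let a polynomial of degree at most two in a Gaussian vector have standard deviation $\sigma>0$. It falls in any given interval of length $\delta$ with probability at most $C(\delta/\sigma)^{1/2}$, where $C$ is an absolute constant.

**Lemma A.3.** *On such a product probability space, let $f$ and $g$ be positive and integrable. Suppose that $f$ and $g/f$ are nondecreasing, $f$ is log-supermodular, and $\mathcal K[f]<\infty$. Then $\mathcal K[g]\ge\mathcal K[f]$, with strict inequality unless $g/f$ is almost surely constant.*

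*Proof.* Apply FKG under the density $\tilde f$ to truncations of $\tilde g/\tilde f$. In the limit, $\mathbb E[\tilde gH]\ge\mathbb E[\tilde fH]$ for every bounded nondecreasing $H$. Monotone convergence, applied to positive and negative parts, extends this to $H=\log\tilde f$. Hence

$$\mathcal K[g]=\mathbb E[\tilde g\log(\tilde g/\tilde f)]+\mathbb E[\tilde g\log\tilde f]\ge\mathbb E[\tilde g\log(\tilde g/\tilde f)]+\mathcal K[f].$$

The first term on the right is a divergence, which is positive unless $\tilde g=\tilde f$ almost surely. □

**Part 1.** Scaling $\theta$ by $1-h/n$ scales each $y_\gamma$ by $c=(1-h/n)^2<1$. Fix $\eta_0$ and define, as a function of $(\eta_1,y)$,

$$X_c=\psi\big(\sqrt{1-a}\,\eta_0+\sqrt a\,\eta_1+cy\big).$$

The function $\log\psi$ is increasing and strictly convex. Hence $X_c$ is nondecreasing and log-supermodular, and $X/X_c$ is nondecreasing in both arguments on $y\ge0$. When $a>0$ and $y>0$, the ratio is strictly increasing in $\eta_1$.

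Lemma A.3 gives $\mathcal K[X\mid\eta_0]>\mathcal K[X_c\mid\eta_0]$ for every $\eta_0$. By (5) and Proposition 4,

$$\Pi_h\,p\log2\ \to\ \mathbb E\,\mathcal K[X_c\mid\eta_0]-\mathbb E\,\mathcal K[X\mid\eta_0]<0.$$

Proposition 4 also gives $\operatorname{sd}(\mathcal E_t)=O(1/p)$, which proves the claim about the standardized premium.

**Part 2.** By (5), $\Pi_n\,p\log2=\mathbb E_0[D]-\mathbb E_\theta[D]$, where the subscript is the mean of $z$. By compactness, it suffices to consider sequences along which $a(\Sigma)\to a$ and $\nu_p\to\nu$ weakly on $[0,\infty]$. Then $\mathbb E_0[D]\to\kappa(a,\delta_0)$, and we must show that

$$\liminf_p\mathbb E_\theta[D]\ge\kappa(a,\delta_0). \tag{A.5}$$

If $a=0$, the right-hand side is zero. Assume that $a>0$.

*Case I: $\nu(\{\infty\})=0$.* Lemma A.3 in one dimension gives $D\ge\mathcal K[\min(b,M)]$. Lemma A.1 and Fatou's lemma then give

$$\liminf_p\mathbb E_\theta[D]\ge\mathbb E\,\mathcal K[\min(X,M)\mid\eta_0].$$

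Fix $\eta_0$ and let $M\to\infty$. If $X$ has finite conditional mean, the integrand converges to $\mathcal K[X\mid\eta_0]$. By Lemma A.3, this is at least $\mathcal K[X_0\mid\eta_0]$, where $X_0$ is $X_c$ at $c=0$.

If the conditional mean is infinite, the normalized density of $\min(X,M)$ puts mass tending to one on $\{X>R\}$, for every $R$. The lower limit of its divergence is then at least $-\log\mathbb P(X>R\mid\eta_0)-\log2$ for every $R$, so it is infinite.

Since $\mathbb E\,\mathcal K[X_0\mid\eta_0]=\kappa(a,\delta_0)$, a second application of Fatou's lemma proves (A.5).

*Case II: $\nu(\{\infty\})=\omega>0$.* We show that $D\to\infty$ in probability. Call a model regular if $|k_\gamma/p-1/2|\le p^{-1/4}$. All but a vanishing fraction of models are regular.

Choose $R_p\to\infty$ such that $\nu_p((2R_p,\infty))\ge\omega/2$ for large $p$. Given $\gamma$, the variable $\xi_\gamma$ has mean $y_\gamma$ and variance at most $2+4y_\gamma$. By Chebyshev's and Markov's inequalities, with probability tending to one, at least a fraction $\omega/4$ of models are regular and have $\xi_\gamma>R_p$. Since $b$ increases in $\xi$ and $\psi$ is unbounded, (A.3) implies that $\langle b\rangle\to\infty$ in probability.

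Fix $K>0$ and $r>1$, and set $M=e^{4(K+1)}$. For independent uniform $\gamma$ and $\gamma'$, consider the event

$$\mathcal A=\big\{b_\gamma\ge2\psi(r),\ \ |\log b_\gamma-\log b_{\gamma'}|\le\log(4M)\big\}.$$

We first bound its probability from below. If $D\le K$, then $\sum_\gamma q_\gamma\log^+(Nq_\gamma)\le K+1$. The models with $Nq_\gamma>M$ therefore have posterior mass at most $1/4$. So do those with $Nq_\gamma<1/4$. The remaining models have mass at least $1/2$, so they form at least a fraction $1/(2M)$ of $\Gamma$. On them, $\langle b\rangle/4\le b_\gamma\le M\langle b\rangle$. Since $\langle b\rangle\to\infty$ in probability,

$$\mathbb P(\mathcal A)\ge\frac{\mathbb P(D\le K)-o(1)}{4M^2}. \tag{A.6}$$

We next bound it from above. Since $(\log\psi)'(\xi)>\xi$, we have $\log\psi(r)-\log\psi(r-1)>r-1$. By (A.3) and convexity, two statements hold for large $p$ and all regular $\gamma$:

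- $b_\gamma\ge2\psi(r)$ implies $\xi_\gamma\ge r$;
- $\log b(k_\gamma,\cdot)$ has slope at least $r-1$ on $[r,\infty)$.

Condition on $\gamma$, $\gamma'$ and $P_{\gamma'}z$, which fixes $b_{\gamma'}$. For regular $\gamma$, the event $\mathcal A$ confines $\xi_\gamma$ to a fixed interval of length at most $2\log(4M)/(r-1)$.

Under this conditioning, $\xi_\gamma$ is a quadratic polynomial in the Gaussian vector $(I-P_{\gamma'})\varepsilon$. Its quadratic part has matrix $S/\sqrt p$, where $S=(I-P_{\gamma'})P_\gamma(I-P_{\gamma'})$. Its variance is therefore at least

$$\frac{2\operatorname{tr}(S^2)}p\ge2\Big(\frac{\operatorname{tr}S}{p}\Big)^2=2\Big(\frac{k_\gamma-\operatorname{tr}(P_\gamma P_{\gamma'})}{p}\Big)^2.$$

By (A.4), the right-hand side converges in probability to $a^2/2$. The Carbery–Wright inequality gives

$$\limsup_p\mathbb P(\mathcal A)\le C'\Big(\frac{\log(4M)}{a(r-1)}\Big)^{1/2}$$

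for an absolute constant $C'$. Combine this with (A.6) and let $r\to\infty$. We obtain $\mathbb P(D\le K)\to0$ for every $K$. Hence $\mathbb E_\theta[D]\to\infty$, and (A.5) holds. □
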